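# Optimal Regret of Monotone Algorithms in Stochastic Decision-Theoretic Online Learning under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Wang (2025) obtained a horizon-free regret bound for stochastic decision-theoretic online learning under $\varepsilon$-differential privacy by making their algorithm *monotone*: an action with a smaller mean loss is never less likely to be played. Their construction needs the losses of the $K$ actions to be independent. We prove two results that allow an arbitrary joint distribution.

First, we determine the optimal regret of private monotone algorithms. For long horizons and small gaps $\Delta_{\min}$, it is
$$\Theta\left(\frac{\log^{3/2}K}{\Delta_{\min}}+\frac{\log^{3/2}K}{\sqrt{\Delta_{\min}\,\varepsilon}}+\frac{\log K}{\varepsilon}\right).$$
The middle term can dominate, so the price of privacy is not additive. Our upper and lower bounds match for every horizon, every gap up to $1/2$, and every multiplicative relaxation of monotonicity. They imply that any algorithm with regret $O(\sqrt{T\log K})$ sometimes favors a worse action over a better one by a factor $K^{\Omega(1)}$.

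Second, we give a private sampler whose output is distributed *exactly* as the softmax of the unknown mean losses. At inverse temperature $\beta$ it reads $\Theta(\beta^2+\beta/\varepsilon)$ loss vectors in expectation, which is optimal and independent of $K$.

## 1 Introduction

A differentially private online learner (DP; Dwork and Roth, 2014; Dwork et al., 2010) must choose its actions so that their joint distribution depends little on the data of any one round. We consider stochastic decision-theoretic online learning (Freund and Schapire, 1997), in which the learner picks one of $K$ actions and then sees an i.i.d. vector containing the losses of all of them. Hu and Mehta (2024) asked for the optimal gap-dependent regret under pure DP. Wu and Wang (2025) proved the bound $O(\frac{\log K}{\Delta_{\min}}+\frac{\log^2K}{\varepsilon})$, and Cesari and Colomboni (2026) reached the optimal rate $\Theta(\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon})$.

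The analysis of Wu and Wang rests on a guarantee that regret does not capture: in every round, their algorithm is at least as likely to play a better action as a worse one. When the actions are competing models, forecasters or treatments, this says that selection respects merit. The guarantee requires independent losses across actions, whereas models evaluated on the same person's record are usually strongly correlated. One can force independence by spending each loss vector on a single action, but the regret is then polynomial in $K$. To our knowledge, no algorithm with polylogarithmic dependence on $K$ was known to be monotone for correlated losses, even without privacy.

We give such an algorithm and prove that it is optimal. It needs neither the horizon nor the gap, and it takes $O(K)$ amortized time per round. Its main ingredient is a softmax whose numerator and denominator are computed from different halves of the data. We also determine the whole trade-off between regret, privacy and monotonicity. The rate in the problem of Hu and Mehta is one endpoint of this trade-off.

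Wu and Wang also studied a *deterministic setting*, where the exponential mechanism samples from the softmax of the true means. They conjectured that a comparable bound survives sampling noise. We show that, with a different mechanism, the softmax law itself can be recovered exactly, and we find the optimal number of samples for doing so.

Table 1 compares the rates. **Organization.** Section 2 gives the setting and earlier work. Section 3 proves the optimal rate for monotone algorithms. Section 4 gives the exact reduction to the deterministic setting. The remaining lemmas are proved in the appendix.

**Table 1.** Existing and new rates, with $L=\log K$ and gap $\Delta\le\min\{1/2,L^{-1/2}\}$. Regret rates are for sufficiently long horizons.

| Setting | Lower bound | Upper bound |
|---|---|---|
| No monotonicity | $\frac L\Delta+\frac L\varepsilon$ (Hu et al., 2021) | $\frac L\Delta+\frac L\varepsilon$ (Cesari and Colomboni, 2026) |
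| Monotone, independent actions | $\frac L\Delta+\frac L\varepsilon$ (Hu et al., 2021) | $\frac L\Delta+\frac{L^2}\varepsilon$ (Wu and Wang, 2025); $\frac L\Delta+\frac L\varepsilon$ (Remark 2) |
| Monotone, any joint law | $\frac{L^{3/2}}\Delta+\frac{L^{3/2}}{\sqrt{\Delta\varepsilon}}+\frac L\varepsilon$ (**this work**) | the same (**this work**) |
| Monotone, any joint law, no gap | $L\sqrt T+\frac L\varepsilon$ (**this work**) | the same (**this work**) |
| Samples for exact softmax | $\beta^2+\frac\beta\varepsilon$ (**this work**) | the same (**this work**) |

## 2 Preliminaries

### 2.1 Problem setting

There are $K\ge2$ actions and an unknown distribution $\mathcal P$ on $[0,1]^K$, whose coordinates may be dependent. In round $t=1,\dots,T$:

1. The learner plays $I_t\in[K]$.
2. A vector $\ell^{(t)}\sim\mathcal P$ is drawn independently of the past.
3. The learner suffers $\ell^{(t)}_{I_t}$ and observes $\ell^{(t)}$.

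Let $\mu_j$ be the mean loss of action $j$. In upper bounds we label the actions so that $\mu_1\le\dots\le\mu_K$. Put $\Delta_j=\mu_j-\mu_1$ and $\Delta_{\min}=\Delta_2$. Regret means the pseudoregret $\sum_{t\le T}\mathbb E[\Delta_{I_t}]$. Throughout, $\varepsilon\in(0,1]$, logarithms are natural, $L=\log K$, and implicit constants are universal.

**Definition 1 (Differential privacy).** An algorithm is $\varepsilon$-DP if replacing one vector of any input sequence changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. The output of an online learner is its whole sequence of actions.

**Definition 2 (Monotonicity).** For $\gamma\ge0$, an algorithm is *$\gamma$-monotone* if, for every $\mathcal P$ and every round $t$,
$$\mu_i\le\mu_j\quad\Longrightarrow\quad\mathbb P[I_t=j]\le e^\gamma\,\mathbb P[I_t=i].\tag{1}$$
The probability is over both the losses and the algorithm. *Monotone* means $0$-monotone, and $\gamma=\infty$ imposes no constraint.

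Let $\mathcal R^*(K,T,\Delta,\varepsilon,\gamma)$ be the infimum, over $\varepsilon$-DP and $\gamma$-monotone algorithms, of the worst regret on distributions with $\Delta_{\min}\ge\Delta$. Our question is:

**What is the order of $\mathcal R^*$ as a function of all five parameters?**

We often use Hoeffding's lemma. If $X$ is a sum of $m$ independent variables, each confined to an interval of length $w$, then
$$\mathbb Ee^{X}\le e^{\mathbb EX+mw^2/8}.\tag{2}$$

### 2.2 Best existing results

The algorithm of Hu et al. (2021) works in epochs of doubling length and chooses the next action by report-noisy-max. Wu and Wang add *Bernoulli resampling*: each observed loss is replaced by an independently drawn bit with that mean.

**Theorem 1 (Wu and Wang, 2025, Lemma 1 and Theorem 2).** Let $\mathcal P$ be a product distribution. Then report-noisy-max with Laplace, exponential or Gumbel noise, applied to the resampled losses of an epoch, satisfies (1) with $\gamma=0$. The resulting private algorithm has regret $O(L/\Delta_{\min}+L^2/\varepsilon)$.

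Independence is needed here. Let the loss vector be $(X,X,1-X)$ with $X\sim\mathrm{Bernoulli}(0.4)$, so that resampling changes nothing. After one sample, and with vanishing noise, the worst action is chosen with probability $0.4$ and each better action with probability $0.3$.

### 2.3 Related work

Without privacy or monotonicity, the optimal rate is $L/\Delta_{\min}$ (Mourtada and Gaïffas, 2019). Cesari and Colomboni (2026) obtain the optimal private rate using random prefixes of epochs and an entropy potential.

Definition 2 is the i.i.d. counterpart of the *rank accuracy* of Witkowski et al. (2023). Their rank-accurate mechanism ELF gives each forecaster probability at most $2/K$. Komiyama et al. (2025) use related lotteries to obtain regret $\tilde O(\sqrt{TK})$ under the different requirement of truthfulness. For bandits, Joseph et al. (2016) require that a worse arm not be favored conditionally on the history, with high probability. Our requirement is unconditional and has no failure event. Wang et al. (2021) approximate selection probabilities proportional to a function of the means. Dughmi et al. (2017) introduced exact softmax sampling from coins of unknown bias.

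We take the epochs from Hu et al. (2021). From Wu and Wang (2025) we take resampling, the use of binomial ordering, and the summation of softmax errors through a log-partition function. Swapping paired samples is the symmetrization of Vapnik and Chervonenkis (1971). Using one random half to set a threshold for the other is familiar from random sampling auctions (Goldberg et al., 2001). The coupling in Lemma 5 is standard in privacy lower bounds (Karwa and Vadhan, 2018; Acharya et al., 2021).

## 3 Main Result for Monotone Algorithms

### 3.1 The optimal trade-off between regret, privacy and monotonicity

**A new selection step: swap rules.** The input consists of $m$ pairs $(x_k,y_k)$ of vectors in $\{0,1\}^K$. A sign vector $s\in\{\pm1\}^m$ splits it into two sums,
$$A=A(s)=\sum_{k:s_k=1}x_k+\sum_{k:s_k=-1}y_k,\qquad B=B(s)=A(-s).$$
Let $\varphi(b,A)\ge0$ be nonincreasing in the scalar $b$. The *swap rule* with score $\varphi$ outputs action $j$ with probability
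$$f_j=\mathbb E_s\,\varphi(B_j,A),$$
where $s$ is uniform. With the remaining probability $f_\perp$ it abstains and outputs $\perp$. The rule is *valid* if $\sum_jf_j\le1$ on every input. Averaging over $s$ is essential, because the scores of a single split can sum to much more than one.

Define
$$Z(A)=\sum_ie^{-\eta A_i},\qquad \mathrm{mid}(A)=\min_{i\ne j}\frac{A_i+A_j}2,\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
Table 2 lists the three rules we use. Cross and Lead are swap rules. Lead is designed to answer only when one action is clearly ahead. Plain is the exponential mechanism (McSherry and Talwar, 2007), made to abstain with probability $1/4$.

**Table 2.** The selection rules.

| Rule | Probability of output $j$ |
|---|---|
| $\mathrm{Cross}(\eta,\kappa)$ | $\kappa\,\mathbb E_s\big[e^{-\eta B_j}/Z(A)\big]$ |
| $\mathrm{Lead}(\lambda)$ | $(1-2K^{-3})\,\mathbb E_s\,\sigma\big(\lambda(\mathrm{mid}(A)-B_j)-5L\big)$ |
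| $\mathrm{Plain}(\eta)$ | $\frac34\,\mathbb E_s\big[e^{-\eta B_j}/Z(B)\big]$ |

> **Algorithm 1.** Input: $K$, $\varepsilon$, $\gamma$.
>
> Set $g=\min\{1+\gamma,L\}$ and draw $J_0$ uniformly from $[K]$. For $r=1,2,\dots$:
>
> 1. Set $m_r=2^{r-1}$, $\lambda_r=\min\{\varepsilon,\sqrt{L/m_r}\}$ and $\eta_r=\frac14\min\{\varepsilon,\sqrt{g/m_r}\}$.
> 2. Play $J_{r-1}$ for $4m_r$ rounds. Resample the observed losses into bits, and arrange the vectors in order into two batches of $m_r$ pairs.
> 3. On the first batch, draw $U_r$ from $\mathrm{Lead}(\lambda_r)$.
> 4. On the second batch, draw $V_r$ from $\mathrm{Cross}(\eta_r,3/4)$ if $\gamma<1$, and from $\mathrm{Plain}(\eta_r)$ otherwise.
> 5. Let $J_r$ be the first of $U_r,V_r,J_{r-1}$ that is not $\perp$.

**Main result: the optimal rate.** Put
$$N_\Delta=\frac{L}{\Delta\min\{\Delta,\varepsilon\}},\qquad N_0=\infty,\qquad N=\min\{T,N_\Delta\}.$$
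Up to constants, $N_\Delta$ is the number of rounds needed to identify the best action privately.

**Theorem 2 (Main result).** For all $K\ge2$, $T\ge1$, $\Delta\in[0,1/2]$, $\varepsilon\in(0,1]$ and $\gamma\in[0,\infty]$, with $g=\min\{1+\gamma,\log K\}$,
$$\mathcal R^*(K,T,\Delta,\varepsilon,\gamma)=\Theta\left(\min\left\{N,\ \sqrt{\frac Ng}\,\log K+\frac{\log K}\varepsilon\right\}\right).$$
Algorithm 1 attains this rate for all $T$ and $\Delta$ at once, with $O(K)$ amortized operations per round. The lower bound uses (1) only for pairs with $\mu_i<\mu_j$. For $\varepsilon=1$, the lower bound also holds for non-private algorithms.

For $\gamma=0$ we have $g\in[\log2,1]$, and substituting gives the rates in Table 1.

**Corollary 1 (Exact monotonicity).** Let $\gamma=0$. Without a gap assumption, $\mathcal R^*=\Theta(\min\{T,L\sqrt T+L/\varepsilon\})$. If $0<\Delta\le\min\{1/2,L^{-1/2}\}$ and $T\ge N_\Delta$, then
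$$\mathcal R^*=\Theta\left(\frac{L^{3/2}}\Delta+\frac{L^{3/2}}{\sqrt{\Delta\varepsilon}}+\frac L\varepsilon\right).$$

**Remark 1 (The two constraints interact).** Let $K$ be large, $\varepsilon\le1/L$ and $\Delta=\varepsilon\sqrt L$. With privacy alone, or with monotonicity alone, the optimal long-horizon regret is $\Theta(L/\varepsilon)$. With both, it is $\Theta(L^{5/4}/\varepsilon)$. Privacy delays the identification of the best action, and monotonicity makes the rounds before identification more expensive.

**Remark 2 (Correlation causes the extra cost).** With $\gamma=\infty$, Algorithm 1 has regret $O(L/\Delta_{\min}+L/\varepsilon)$, which recovers the rate of Cesari and Colomboni. Plain is report-noisy-max with Gumbel noise, apart from abstention. So Theorem 1 and equation (5) below show that this version is exactly monotone on product distributions.

**Corollary 2 (Optimal regret forces large violations).** There is a universal $c>0$ with the following property. Let $T\ge2L^2$. Suppose that an algorithm, private or not, has regret at most $C\sqrt{TL}$ on every distribution. Then for every $0\le\gamma<cL/C^2-1$ there are a distribution, a round $t$, and actions with $\mu_i<\mu_j$ such that $\mathbb P[I_t=j]>e^\gamma\,\mathbb P[I_t=i]$.

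*Proof.* Otherwise the lower bound applies with $\varepsilon=1$ and $\Delta=0$. It gives $C\sqrt{TL}=\Omega(L\sqrt{T/g})$, so $1+\gamma\ge g\ge cL/C^2$. ∎

### 3.2 Proof of the upper bound in Theorem 2

**Two lemmas given by swapping.** We call an input *stochastic* if its $2m$ vectors are resampled from i.i.d. draws of $\mathcal P$.

**Lemma 1 (Monotonicity under any joint law).** On a stochastic input, the output of a valid swap rule satisfies (1) with $\gamma=0$.

*Proof.* Fix $s$. The sums $A$ and $B$ use disjoint samples, so they are independent. Whatever the dependence between actions, $B_j\sim\mathrm{Bin}(m,\mu_j)$. Thus $j$ is output with probability $\mathbb E\,\bar\varphi(\mathrm{Bin}(m,\mu_j))$, where $\bar\varphi(b)=\mathbb E\,\varphi(b,A)$. The function $\bar\varphi$ is nonincreasing and is the same for every action. Finally, $\mathrm{Bin}(m,\mu)$ increases stochastically with $\mu$. ∎

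The next lemma shows that using the wrong half in the denominator changes the total mass very little, however large $K$ is.

**Lemma 2 (The Cross rule).** Suppose $\bar\kappa:=\kappa e^{m\eta^2/2}<1$. On every input, $\mathrm{Cross}(\eta,\kappa)$ satisfies $\kappa\le\sum_jf_j\le\bar\kappa$. It is DP with parameter $\eta\max\{1,\bar\kappa/(1-\bar\kappa)\}$.

*Proof.* Let $F=\sum_jf_j$. Replacing $s$ by $-s$ exchanges $A$ and $B$, so
$$F=\frac\kappa2\,\mathbb E_s\left[\frac{Z(B)}{Z(A)}+\frac{Z(A)}{Z(B)}\right]\ge\kappa.$$

For the upper bound, put $\bar A=\frac12\sum_k(x_k+y_k)$ and $W=\frac12\sum_ks_k(x_k-y_k)$. Then $A=\bar A+W$ and $B=\bar A-W$. The probability vector $p_j=e^{-\eta\bar A_j}/Z(\bar A)$ does not depend on $s$. By Jensen's inequality,
$$\frac{e^{-\eta B_j}}{Z(A)}=\frac{p_je^{\eta W_j}}{\sum_ip_ie^{-\eta W_i}}\le p_j\,e^{\eta(W_j+\langle p,W\rangle)}.\tag{3}$$
The last exponent is linear in $s$, with coefficients in $[-\eta,\eta]$. By (2), $f_j\le\bar\kappa p_j$, and hence $F\le\bar\kappa$.

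Now replace one input vector, and use primes for the new probabilities. For each $s$, only one of $A$ and $B$ changes, by at most one in each coordinate. Therefore $e^{-\eta}f_j\le f_j'\le e^\eta f_j$. It follows that
$$f'_\perp\le1-e^{-\eta}F\le f_\perp+\eta F\le\Big(1+\frac{\eta\bar\kappa}{1-\bar\kappa}\Big)f_\perp.\qquad∎$$

**Guarantees for one epoch.** Set $\Delta_\perp=0$, and define
$$\Psi(\beta)=\log\sum_je^{-\beta\Delta_j},\qquad\pi_\beta(j)=e^{-\beta\Delta_j-\Psi(\beta)}.$$
On $[0,\infty)$, the function $\Psi$ is nonincreasing and takes values in $[0,L]$. The next two lemmas are proved in Appendices A and B.

**Lemma 3 (The Lead rule).** If $m\lambda^2\le L$, then $\mathrm{Lead}(\lambda)$ is valid and $\lambda$-DP. On a stochastic input, its output $U$ satisfies
$$\mathbb P[U=j]\le K^{-4}e^{-\lambda m\Delta_j/2}\quad(j\ge2),\qquad\mathbb P[U=\perp]\le2K^{-3}+K^8e^{-\lambda m\Delta_{\min}/2}.$$

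**Lemma 4 (The softmax step).** Step 4 of Algorithm 1 is valid and $\varepsilon$-DP, and it abstains with probability at most $1/4$. On a stochastic input, $V_r$ satisfies (1). With $\beta_r=\eta_rm_r$, it also satisfies $\mathbb P[V_r=j]\le Ke^{-\beta_r\Delta_j}$ and
$$m_r\,\mathbb E\Delta_{V_r}\le\frac2{\eta_r}\big(\Psi(\beta_r/2)-\Psi(\beta_r)\big)+\frac{\beta_r}4.\tag{4}$$

*Proof of the upper bound.* Each loss vector affects one resampled vector, which enters one $\varepsilon$-DP rule. The actions are a function of $J_0$ and the outputs of these rules. So Algorithm 1 is $\varepsilon$-DP. Its running time is established in Appendix C.

The variables $U_r$, $V_r$ and $J_{r-1}$ are independent. With $a_r=\mathbb P[U_r=\perp]$,
$$\mathbb P[J_r=j]=\mathbb P[U_r=j]+a_r\,\mathbb P[V_r=j]+a_r\,\mathbb P[V_r=\perp]\,\mathbb P[J_{r-1}=j].\tag{5}$$
The coefficients do not depend on $j$. Lemmas 1, 3 and 4, with induction on $r$, show that the algorithm is $\gamma$-monotone.

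Let $J_R$ be the last selection played by round $T$. Then $m_r\le T$ for $1\le r\le R$. The regret is at most $4S$, where $S=\sum_{r=0}^R2^r\,\mathbb E\Delta_{J_r}$. By (5),
$$\mathbb E\Delta_{J_r}\le\mathbb E\Delta_{U_r}+a_r\mathbb E\Delta_{V_r}+\tfrac14\mathbb E\Delta_{J_{r-1}}.$$
Multiply by $2^r$ and sum. The last terms contribute at most $S/2$, so
$$\mathrm{Regret}\le8+16\sum_{r=1}^Rm_r\big(\mathbb E\Delta_{U_r}+a_r\mathbb E\Delta_{V_r}\big).\tag{6}$$

Call an epoch $r\le R$ *early* if $m_r\le500N_\Delta$, and *late* otherwise. Early epochs satisfy $m_r\le500N$. In a late epoch,
$$\lambda_rm_r\Delta=\Delta\min\{\varepsilon m_r,\sqrt{Lm_r}\}\ge22L,$$
so $a_r\le3K^{-3}$ by Lemma 3. In every epoch, $\lambda_rm_r/2\ge\beta_r$ because $g\le L$. By Lemmas 3 and 4, the sum in (6) is therefore at most
$$\underbrace{\sum_{r\text{ early}}m_r\,\mathbb E\Delta_{V_r}}_{S_1}+\underbrace{\frac4{K^2}\sum_{j\ge2}\sum_{r=1}^Rm_r\Delta_je^{-\beta_r\Delta_j}}_{S_2}.$$

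*Bounding $S_1$.* We apply (4). The epochs with $\eta_r=\varepsilon/4$ form an initial segment on which $\beta_r$ doubles. Their $\Psi$ terms telescope to at most $8L/\varepsilon$. In every other epoch, the $\Psi$ term is at most $8L\sqrt{m_r/g}$. In all epochs, $\beta_r/4\le\sqrt{gm_r}\le L\sqrt{m_r/g}$. Summing a geometric series gives
$$S_1=O\big(L\sqrt{N/g}+L/\varepsilon\big).$$
Since gaps are at most one, we also have $S_1=O(N)$.

*Bounding $S_2$.* Since $g\ge\log2$, we have $\beta_r\ge\min\{\varepsilon m_r/4,\sqrt{m_r}/5\}$. Every nonnegative nonincreasing function $h$ satisfies $\sum_rm_rh(m_r)\le2\int_0^\infty h$. Hence, for $x>0$,
$$\sum_rm_rxe^{-\varepsilon m_rx/4}\le\frac8\varepsilon,\qquad\sum_rm_rxe^{-x\sqrt{m_r}/5}\le\frac{100}x.$$
Each term of the second sum is also at most $2\sqrt{m_r}$, so its terms with $r\le R$ total $O(\sqrt T)$. Apply these bounds to each positive gap $x=\Delta_j\ge\Delta$:
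$$S_2=O\big(1/\varepsilon+\min\{1/\Delta,\sqrt T\}\big)=O\big(1/\varepsilon+\sqrt N\big).$$

Together these prove the bound $O(L\sqrt{N/g}+L/\varepsilon)$. The bound $O(N)$ is trivial when $N=T$. When $N=N_\Delta$, it follows from $S_1=O(N)$ and $N_\Delta\ge2L/\varepsilon$. ∎

### 3.3 Proof of the lower bound in Theorem 2

**A lemma on finding a biased bit.** The following testing bound is proved in Appendix D.

**Lemma 5.** Let $d\ge2$ and $\alpha\in[0,1/2]$. For $v\in[d]$, let $\mathcal Q_v$ be the law of $d$ independent bits, all fair except bit $v$, which has mean $1/2-\alpha$. Let $\hat v$ be an $\varepsilon$-DP function of $n$ samples. If $n\alpha\min\{\alpha,\varepsilon\}\le\frac1{16}\log d$, then
$$\frac1d\sum_v\mathbb P_{\mathcal Q_v}[\hat v=v]\le d^{-1/4}.$$
When $\alpha\le\varepsilon$, this holds without privacy.

Our hard instance consists of correlated clusters. Each cluster is a ladder whose worse levels contain geometrically more actions. One cluster is slightly better than the others, and the learner cannot tell which. Any probability placed on a level of the other clusters must be matched on the next level of the better cluster. Only the worst level escapes this obligation, so the learner must play it often.

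*Proof of the lower bound.* **Step 1: bounds that do not use monotonicity.** Take $\mathcal P=\mathcal Q_v$ with $d=K$, a uniformly random $v$, and a positive $\alpha\in[\Delta,1/2]$. By Lemma 5, every round with $t-1\le N_\alpha/16$ has average regret at least $(1-2^{-1/4})\alpha$. Thus
$$\mathcal R^*=\Omega\big(\alpha\min\{T,N_\alpha\}\big).\tag{7}$$

The choice $\alpha=1/2$ gives $\mathcal R^*=\Omega(\min\{N,L/\varepsilon\})$. This proves the theorem if $N\le256L/\varepsilon$.

Assume from now on that $N>256L/\varepsilon$. Then $\Delta\le1/16$ and $\sqrt{L/N}\le1/16$. It remains to prove
$$\mathcal R^*=\Omega\big(\min\{N,L\sqrt{N/g}\}\big).\tag{8}$$
The choice $\alpha=\max\{\Delta,\sqrt{L/N}\}$ has $N_\alpha\ge N$, so (7) gives $\Omega(\sqrt{NL})$. This proves (8) when $L\le56g$. We may therefore assume $L>56g$, in which case $g=1+\gamma\ge1$.

**Step 2: the instance.** Set
$$M=\lceil e^{6g}\rceil,\qquad H=\Big\lfloor\frac L{56g}\Big\rfloor,\qquad D=\lfloor\sqrt K\rfloor,\qquad u=\min\Big\{\frac1{32H},\sqrt{\frac gN}\Big\}.$$
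There are $M$ clusters. Each has levels $h=0,\dots,H$, and level $h$ contains $DM^{2h}$ actions. Since $H\ge1$ and $M\le e^{7g}$, the number of these actions is at most $DM^{2H+2}\le DM^{4H}\le K$. Any remaining actions have constant loss one.

Choose a cluster $\theta$ uniformly. Independently, choose $v$ uniformly from all $MD$ actions of level zero. In each round, draw independent bits $\xi_k$ for the clusters and $\zeta_j$ for the actions. All are fair, except that
$$\mathbb E\xi_\theta=\tfrac12-8u,\qquad\mathbb E\zeta_v=\tfrac12-(4\Delta+8u).$$
Both biases are at most $1/2$. An action $j$ at level $h$ of cluster $k$ has loss $\frac14\xi_k+\frac14\zeta_j+hu\in[0,1]$. Its mean is
$$\mu_j=\tfrac14+hu-2u\,\mathbf 1\{k=\theta\}-(\Delta+2u)\,\mathbf 1\{j=v\}.$$
So $v$ is optimal and $\Delta_{\min}\ge\Delta$.

**Step 3: neither $\theta$ nor $v$ can be found.** Fix a round $t$ with $n:=t-1\le N/5000$. Write $\bar{\mathbb P}$ for probability averaged over $(\theta,v)$.

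For fixed $v$, regard the bits $\zeta$ as internal randomness. The cluster of $I_t$ is then an $\varepsilon$-DP estimate of $\theta$ from $n$ samples of $\xi$. Since $n(8u)^2\le64g/5000\le\frac1{16}\log M$, Lemma 5 gives
$$\bar{\mathbb P}[I_t\in\text{cluster }\theta]\le M^{-1/4}\le\tfrac14.\tag{9}$$

For fixed $\theta$, regard $I_t$ as an estimate of $v$ from the level-zero bits $\zeta$. Their bias is $\alpha=4\Delta+8u\le12\max\{\Delta,u\}$, so
$$n\alpha\min\{\alpha,\varepsilon\}\le144\,n\max\{\Delta\min\{\Delta,\varepsilon\},u^2\}\le\frac{144L}{5000}\le\frac{\log(MD)}{16}.$$
The last inequality uses $MD\ge\sqrt K$. Lemma 5 gives
$$\bar{\mathbb P}[I_t=v]\le\tfrac14.\tag{10}$$

**Step 4: applying monotonicity.** Fix $(\theta,v)$ and $h<H$. Let $E_h$ be the set of level-$h$ actions outside cluster $\theta$, with $v$ removed. Let $E_h'$ be level $h+1$ of cluster $\theta$.

Actions in $E_h$ have mean $\frac14+hu$. Actions in $E'_h$ have the strictly smaller mean $\frac14+(h-1)u$. Also $|E_h|/|E_h'|\le1/M\le e^{-\gamma}$. Summing (1) over all pairs gives
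$$\mathbb P[I_t\in E_h]\le e^\gamma\frac{|E_h|}{|E_h'|}\,\mathbb P[I_t\in E_h']\le\mathbb P[I_t\in E_h'].$$
The sets $E'_h$ are disjoint subsets of cluster $\theta$. By (9),
$$\bar{\mathbb P}\Big[I_t\in\bigcup_{h<H}E_h\Big]\le\tfrac14.\tag{11}$$

With probability at least $1/4$, none of the events in (9)–(11) occurs. Then $I_t$ either has constant loss one or lies at level $H$ outside cluster $\theta$. In both cases its gap is at least
$$Hu\ge\min\Big\{\frac1{32},\frac L{112\sqrt{gN}}\Big\}.$$
This applies to at least $N/5000$ rounds, so (8) holds for some $(\theta,v)$.

Finally, every use of Lemma 5 had $\alpha\le1/2$. For $\varepsilon=1$, the proof therefore does not use privacy. ∎

## 4 Optimal Exact Reduction to the Deterministic Setting

When losses are deterministic, the exponential mechanism samples from $\pi_\beta(j)\propto e^{-\beta\mu_j}$ using $O(\beta/\varepsilon)$ loss vectors, for $\beta\ge1$. For stochastic losses, Wu and Wang conjectured a softmax upper bound on the output probabilities of report-noisy-max. We do not decide the conjecture for that mechanism. We show that the Cross rule gives the softmax law with equality.

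An *exact $\beta$-sampler* reads loss vectors from a stream, stops, and outputs an action. For every $\mathcal P$, the action must have law $\pi_\beta$ when the stream is i.i.d. from $\mathcal P$. Privacy covers both the action and the number of vectors read.

### 4.1 Lower bound for exact sampling

**Theorem 3.** Let $K\ge2$ and $\beta\ge8$. On some distribution, every $\varepsilon$-DP exact $\beta$-sampler reads $\Omega(\beta^2+\beta/\varepsilon)$ vectors in expectation.

*Proof.* Take $d=2$ and $\alpha=4/\beta$ in Lemma 5. Give $\lceil K/2\rceil$ actions the first bit as their loss, and give the others the second bit. Under either distribution, $\pi_\beta$ puts mass at least $e^4/(e^4+2)>0.96$ on the better group.

Suppose the sampler reads at most $\bar n$ vectors in expectation under both. Stop it after $n=\lfloor10\bar n\rfloor$ vectors. The stopped sampler is $\varepsilon$-DP. By Markov's inequality, it identifies the biased bit with probability at least $0.86>2^{-1/4}$. Lemma 5 forces $n\alpha\min\{\alpha,\varepsilon\}>\frac1{16}\log2$, which gives the claim. ∎

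### 4.2 Upper bound for exact sampling

**Theorem 4 (Second main result).** For every $K\ge2$ and $\beta\ge1$, there is an $\varepsilon$-DP exact $\beta$-sampler that reads $O(\beta^2+\beta/\varepsilon)$ vectors in expectation. Its expected number of operations is $O(K(\beta^2+\beta/\varepsilon))$.

*Proof.* Set
$$\eta=\min\{\varepsilon,1/\beta\},\qquad z=e^{-\eta^2/2},\qquad\nu=\frac\beta{z(1-e^{-\eta})}\le\frac{3\beta}\eta.$$
A *trial* draws $m\sim\mathrm{Poisson}(2\nu)$ and reads and resamples $m$ fresh vectors. It pairs each with the zero vector and runs $\mathrm{Cross}(\eta,z^m/2)$. The sampler repeats trials until one does not abstain.

*Privacy.* Here $\bar\kappa=1/2$, so by Lemma 2 each trial is valid and $\eta$-DP. The trial lengths can be drawn in advance, independently of the data. Given these lengths, each vector belongs to one trial. Hence the sampler is $\varepsilon$-DP.

*Exactness.* The uniform signs send each resampled vector to $A$ or to $B$. By Poisson splitting, the two parts are independent, and their sizes $m_A$ and $m_B$ are $\mathrm{Poisson}(\nu)$. A trial therefore outputs $j$ with probability
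$$\tfrac12\,\mathbb E\big[z^{m_A}/Z(A)\big]\cdot\mathbb E\big[z^{m_B}e^{-\eta B_j}\big].$$
The first expectation does not depend on $j$. By the Poisson generating function, the second equals
$$\exp\Big(\nu z\big(1-(1-e^{-\eta})\mu_j\big)-\nu\Big)=e^{\nu(z-1)}e^{-\beta\mu_j}.$$
So the first action returned has law exactly $\pi_\beta$.

*Cost.* By Lemma 2, a trial succeeds with probability at least
$$\tfrac12\,\mathbb Ez^m=\tfrac12e^{-2\nu(1-z)}\ge\tfrac12e^{-\nu\eta^2}\ge\tfrac12e^{-3}.$$
By Wald's identity, the expected number of vectors is $O(\nu)=O(\beta^2+\beta/\varepsilon)$. Appendix C gives the running time. ∎

**Remark 3.** Dughmi et al. (2017) sample from $\pi_\beta$ using $O(K^2\beta^4\log(K\beta))$ expected flips of $K$ coins with biases $\mu_j$. One loss vector can be simulated with $K$ flips. Theorem 4 with $\varepsilon=1$ therefore lowers this cost to $O(K\beta^2)$.

## 5 Conclusion

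We determined, up to universal constants, the optimal regret of private algorithms that respect the order of the mean losses under arbitrary correlation. Exact monotonicity is compatible with horizon-free regret that is polylogarithmic in $K$. It costs a factor $\sqrt{\log K}$ in the statistical term, and it creates a term that couples the gap with privacy. The same selection rule gives an exact private softmax sampler with optimal sample complexity.

We leave open whether one algorithm can be monotone on all distributions while keeping the smaller rate $\frac{\log K}{\Delta_{\min}}+\frac{\log K}\varepsilon$ on product distributions.

## A Proof of Lemma 3

Write $\tau=K^{-3}$, $\kappa=1-2\tau$ and $\sigma_j=\sigma(\lambda(\mathrm{mid}(A)-B_j)-5L)$. Since $\sigma(z)\le e^z$, any two distinct actions $i$ and $j$ satisfy
$$\sigma_j\le K^{-5}\exp\Big(\lambda\Big(\frac{A_i+A_j}2-B_j\Big)\Big).\tag{12}$$
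The expression $(A_i+A_j)/2-B_j$ is a sum of $m$ terms in $[-1,1]$, one for each pair.

*Validity.* Fix the input. The vector $G=A+B$ does not depend on $s$. Let $i$ minimize $G_i$. Under uniform signs, the $m$ terms are independent, and their total has mean $(G_i-G_j)/4\le0$. By (2) and $m\lambda^2\le L$, the right side of (12) has mean at most $K^{-9/2}$.

Put $v=\mathbb E_s[1-\sigma_i]$ and $w=\sum_{j\ne i}\mathbb E_s\sigma_j$. Then $w\le\tau$, so
$$f_\perp=2\tau+\kappa v-\kappa w\ge\kappa(v+w)\ge0.$$

*Privacy.* Replacing one input vector changes the argument of each $\sigma_j$ by at most $\lambda$. Both $\log\sigma$ and $\log(1-\sigma)$ are $1$-Lipschitz. Hence $f'_j\le e^\lambda f_j$. Keeping the same index $i$, we also have $v'\le e^\lambda v$ and $w'\ge e^{-\lambda}w$. Therefore
$$f'_\perp\le f_\perp+(e^\lambda-1)\kappa(v+w)\le e^\lambda f_\perp.$$

*Stochastic inputs.* Fix $s$. For $j\ge2$, apply (12) with $i=1$. The $m$ terms are independent, each with mean $-\Delta_j/2$. By (2), $\mathbb E\sigma_j\le K^{-9/2}e^{-\lambda m\Delta_j/2}$.

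Next, $\mathbb P[U=\perp]\le2\tau+\mathbb E[1-\sigma_1]$. Since $1-\sigma(z)\le e^{-z}$,
$$\mathbb E[1-\sigma_1]\le K^5\sum_{i<j}\mathbb E\exp\Big(\lambda\Big(B_1-\frac{A_i+A_j}2\Big)\Big)\le K^{15/2}e^{-\lambda m\Delta_{\min}/2}.$$
The last step uses (2) and $\Delta_i+\Delta_j\ge\Delta_{\min}$. ∎

## B Proof of Lemma 4

We drop the index $r$ and write $\pi=\pi_\beta$. Note that $m\eta^2\le g/16$ and $\pi(j)\le e^{-\beta\Delta_j}$. We will use the identity
$$\log\sum_j\pi(j)e^{\beta\Delta_j/2}=\Psi(\beta/2)-\Psi(\beta).\tag{13}$$

*The case $\gamma<1$.* Here $g<2$, so $m\eta^2\le1/8$ and $\bar\kappa\le\frac34e^{1/16}<\frac45$. By Lemma 2, the rule is valid, abstains with probability at most $1/4$, and is DP with parameter $4\eta\le\varepsilon$. Lemma 1 gives (1).

Since $A$ and $B$ are independent, $\mathbb P[V=j]$ is proportional to $\mathbb Ee^{-\eta B_j}$. By Jensen's inequality and (2),
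$$e^{-\beta\mu_j}\le\mathbb Ee^{-\eta B_j}\le e^{1/64}e^{-\beta\mu_j}.$$
Hence $\mathbb P[V=j]\le\frac45e^{1/64}\pi(j)\le\pi(j)$. Jensen's inequality and (13) now give $\frac\beta2\,\mathbb E\Delta_V\le\Psi(\beta/2)-\Psi(\beta)$, which implies (4).

*The case $\gamma\ge1$.* The rule abstains with probability exactly $1/4$. Replacing one vector changes each of $e^{-\eta B_j}$ and $Z(B)$ by a factor of at most $e^\eta$, so the rule is $2\eta$-DP.

Put $Y_j=-\eta(B_j-m\mu_j)$. Then $\mathbb P[V=j]=\frac34\mathbb Eq_j$, where
$$q_j=\frac{\pi(j)e^{Y_j}}{\sum_i\pi(i)e^{Y_i}}.$$
By Jensen's inequality and (2),
$$\mathbb Eq_j\le\pi(j)\,\mathbb Ee^{Y_j-\langle\pi,Y\rangle}\le\pi(j)e^{m\eta^2/2},$$
$$\log\mathbb Eq_j\ge\mathbb E\log q_j\ge\log\pi(j)-\log\sum_i\pi(i)\,\mathbb Ee^{Y_i}\ge\log\pi(j)-\frac{m\eta^2}8.$$
These bounds imply (1), because $\frac58m\eta^2\le\frac5{128}(1+\gamma)\le\gamma$. The first also gives $\mathbb P[V=j]\le Ke^{-\beta\Delta_j}$, because $m\eta^2/2\le L$.

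Finally, Jensen's inequality gives
$$\frac\beta2\sum_jq_j\Delta_j\le\log\sum_j\pi(j)e^{\beta\Delta_j/2}e^{Y_j}-\log\sum_j\pi(j)e^{Y_j}.$$
By concavity, (2) and (13), the first logarithm has mean at most $\Psi(\beta/2)-\Psi(\beta)+m\eta^2/8$. The second has mean at least $\mathbb E\langle\pi,Y\rangle=0$. Taking expectations and multiplying by $2/\eta$ proves (4). ∎

## C Sampling from Swap Rules in Linear Time

We count real arithmetic, elementary functions and random draws as unit operations. Suppose that the scores have envelopes
$$\varphi(B_j(s),A(s))\le c_j\prod_{k=1}^m\frac{e^{h_{jk}s_k}}{\cosh h_{jk}},\qquad\sum_jc_j\le1.\tag{14}$$
Then the rule can be sampled as follows.

1. Draw $j$ with probability $c_j$, and abstain with the remaining probability.
2. Draw independent signs, giving $s_k$ probability $e^{h_{jk}s_k}/(2\cosh h_{jk})$.
3. Output $j$ with probability equal to its score divided by its envelope. Otherwise abstain.

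The probability of output $j$ is exactly $2^{-m}\sum_s\varphi(B_j(s),A(s))=f_j$.

The exponential of an affine function of $s$ has the form in (14), with $c_j$ equal to its mean. For Cross, use $\kappa$ times the right side of (3), which has total mass at most $\bar\kappa$. For Lead, in the notation of Appendix A, use the constant $\kappa$ for the action $i$ minimizing $G_i$. For the other actions, use $\kappa$ times the right side of (12). The total mass is at most $\kappa(1+\tau)\le1$.

In both cases, computing the envelopes and the one required score takes $O((m+1)K)$ operations. Plain can be sampled directly in the same time. ∎

## D Proof of Lemma 5

Let $\mathcal Q_0$ be the law of $d$ fair bits, and let $\mathbb E_v$ denote expectation under $\mathcal Q_v^{\otimes n}$. Let $h_v(x)\in[0,1]$ be the probability that $\hat v=v$ on input $x$.

The likelihood ratio of $\mathcal Q_v^{\otimes n}$ to $\mathcal Q_0^{\otimes n}$ has second moment $(1+4\alpha^2)^n$. By the Cauchy–Schwarz inequality and $h_v^2\le h_v$,
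$$\mathbb E_vh_v\le e^{2n\alpha^2}\sqrt{\mathbb E_0h_v}.$$
This bound does not use privacy.

The total variation distance between $\mathcal Q_v$ and $\mathcal Q_0$ is $\alpha$. So we can couple $X\sim\mathcal Q_v^{\otimes n}$ with $X'\sim\mathcal Q_0^{\otimes n}$ so that they differ in $Y\sim\mathrm{Bin}(n,\alpha)$ samples. Group privacy gives $h_v(X)\le e^{\varepsilon Y}h_v(X')$. Since $\varepsilon\le1$,
$$\mathbb Ee^{2\varepsilon Y}\le\exp\big(n\alpha(e^{2\varepsilon}-1)\big)\le e^{8n\alpha\varepsilon}.$$
The Cauchy–Schwarz inequality now gives $\mathbb E_vh_v\le e^{4n\alpha\varepsilon}\sqrt{\mathbb E_0h_v}$.

Use the first bound if $\alpha\le\varepsilon$, and the second otherwise. Under the hypothesis, $\mathbb E_vh_v\le d^{1/4}\sqrt{\mathbb E_0h_v}$. Since $\sum_v\mathbb E_0h_v\le1$, the average of these square roots is at most $d^{-1/2}$. ∎
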